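\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Min}{{\rm Min\,}}
\newcommand{\Max}{{\rm Max\,}}
\newcommand{\MIN}{{\rm MIN}(I)}
\newcommand{\MAX}{{\rm MAX}(II)}
\newcommand{\uh}{\underline{h}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{Universality of minimal strategies and set Shapley equilibria in zero-sum matrix games with two-dimensional payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal strategies and set Shapley equilibria of Hamel and L\"ohne extend von Neumann's solution of zero-sum matrix games to payoffs in $\R^K$. It is determined how much structure these solutions retain. For every $K\ge2$, the sets of set Shapley equilibria are, up to homeomorphism, exactly the one-point set and the infinite semialgebraic sets. Moreover, every semialgebraic subset of a simplex is the set of minimal strategies within a face of the strategy simplex of some game. For integer payoffs and $K=2$, it is $\exists\R$-complete to decide whether a given row is used by a minimal strategy, and also whether some set Shapley equilibrium fails to be strong. Finally, games of size polynomial in $d$ are given in which a minimal strategy plays a certain row with probability above $0.99$, while no minimal strategy on a grid uses this row unless the stepsize is doubly exponentially small in $d$.
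\end{abstract}

\section{Introduction}

This note asks what the set of solutions of a zero-sum matrix game can look like if the payoffs are vectors. For scalar payoffs, the optimal strategies of each player form a polytope, and the equilibria form the product of the two polytopes. It will be shown that, for the set optimization approach to such games, a second payoff component destroys this structure almost entirely.

Shapley \cite{Shapley} defined equilibria for vector payoffs by requiring that neither player can improve the expected payoff in the componentwise order. Such equilibria give no worst case guarantee. Hamel and L\"ohne \cite{HL} therefore compared strategies through the sets of losses to which they expose a player, which led them to minimal strategies for the first player and maximal strategies for the second. They called a Shapley equilibrium made of such strategies a set Shapley equilibrium and proved that one always exists, even in a strong form. They also proposed an algorithm which tests the points of a grid for minimality, on the assumption that the strategies found represent all optimal ones well \cite[Section 4]{HL}. Hamel \cite{Hamel} recently carried the concepts over to general preorders.

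Can the existence theorem be upgraded to a structure theorem, and the grid search to an efficient exact method? There is some reason for hope. Minimality of a given strategy is decided by a linear program \cite[Theorem 4.3]{HL}, and the related Pareto optimal security strategies are the solutions of a multiple objective linear program, see Fern\'andez, Puerto \cite{FP}. On the other hand, Borm et al \cite{BVV} showed that the Shapley equilibria of a two-person multicriteria game need not form a finite union of polytopes. This is the closest earlier result for vector payoffs known to us.

Much stronger statements are available for Nash equilibria of scalar games with three or more players. Datta \cite{Datta} realized every real algebraic variety as a set of totally mixed equilibria. Balkenborg, Vermeulen \cite{BV} obtained every nonempty compact connected semialgebraic set as a component, up to homeomorphism. Levy \cite{Levy} and Vigeral, Viossat \cite{VV} obtained nonempty compact semialgebraic sets as projections of equilibrium sets, and Vigeral \cite{Vigeral} as sets of equilibrium payoffs. Related decision problems are complete for the class $\exists\R$ of the existential theory of the reals, see Schaefer, \v{S}tefankovi\v{c} \cite{SS} and Berthelsen, Hansen \cite{BH}. These constructions use the products of probabilities which appear in the payoff of a player with at least two opponents. No such products are available against a single opponent.

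Our contribution is a universality theorem for two players, zero sum and two payoff components. It concerns the whole equilibrium set and comes with a converse: up to homeomorphism, the sets of set Shapley equilibria are precisely the nonempty semialgebraic sets other than the finite sets with two or more points (Theorem \ref{ThmClass}). Closedness is not required. Every semialgebraic subset of a simplex is the intersection of the set of minimal strategies of some game with a face (Theorem \ref{ThmMin}). The same constructions yield $\exists\R$-completeness (Theorem \ref{ThmER}) and a lower bound for the grid method (Theorem \ref{ThmGrid}). All of these are worst case results, and nothing is claimed for generic games.

The missing products are supplied by the set relation. The possible losses under a strategy form a polygon whose edges turn as the strategy changes. If a point on an edge is moved, then it stays in the polygon only if the inner product of the edge normal and the displacement is nonpositive. This is a bilinear inequality, and we show that enough such inequalities can be prescribed to encode any semialgebraic condition.

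The next section fixes the notation and proves the necessary conditions. Sections \ref{SecMin} and \ref{SecEq} contain the constructions for minimal strategies and for equilibria. Section \ref{SecAlg} draws the computational consequences. The appendix lists the facts from real algebraic geometry and complexity theory which are used.

\section{The solution concept}

Let $\Delta_d$ be the simplex of probability vectors in $\R^d$, and let $e^j$ denote unit vectors. Vectors are ordered componentwise, and $\Min A$, $\Max A$ are the sets of minimal and maximal points of $A\subseteq\R^K$. A game is an $m\times n$ matrix $G=(g_{ij})$ with entries in $\R^K$, which are losses for the row player I and gains for the column player II. For $p\in P=\Delta_m$ and $q\in Q=\Delta_n$ set $v(p,q)=\sum_{i,j}p_ig_{ij}q_j$ and
\begin{align*}
v_I(p)&=\{v(p,q')\mid q'\in Q\}, & V_I(p)&=v_I(p)-\R^K_+,\\
v_{II}(q)&=\{v(p',q)\mid p'\in P\}, & V_{II}(q)&=v_{II}(q)+\R^K_+.
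\end{align*}

\begin{definition}[\cite{HL}]
A strategy $p$ is minimal if there is no $p'\in P$ with $V_I(p')\subsetneq V_I(p)$. A strategy $q$ is maximal if there is no $q'\in Q$ with $V_{II}(q')\subsetneq V_{II}(q)$.\footnote{Definition 2.6 in the arXiv version of \cite{HL} displays the opposite inclusion. The direction used here is the one in Theorem 2.8 and the proof of Theorem 2.14 of that paper, and it gives the maximin strategies for $K=1$.} The sets of these strategies are $\MIN$ and $\MAX$.

A pair $(p,q)$ is a Shapley equilibrium if $v(p,q)\in\Max v_I(p)\cap\Min v_{II}(q)$. It is strong if $V_I(p)\cap V_{II}(q)\subseteq\Max v_I(p)\cap\Min v_{II}(q)$. A set Shapley equilibrium is a Shapley equilibrium in $\MIN\times\MAX$.
\end{definition}

We write $\E(G)$ for the set of set Shapley equilibria. The domination property \cite[Theorem 2.8]{HL} states that for all $p,q$ there are $\bar p\in\MIN$ and $\bar q\in\MAX$ with $V_I(\bar p)\subseteq V_I(p)$ and $V_{II}(\bar q)\subseteq V_{II}(q)$.

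As in \cite[Section 3.2]{HL}, inclusions are expressed by support functions. For $\alpha\in\Delta_K$ let
\[
h_p(\alpha)=\max_j\alpha^Tv(p,e^j),\qquad \uh_q(\alpha)=\min_i\alpha^Tv(e^i,q).
\]
By separation, $y\in V_I(p)$ if, and only if, $\alpha^Ty\le h_p(\alpha)$ for all $\alpha\in\Delta_K$, and similarly for $V_{II}(q)$. Hence
\begin{equation}\label{EqSupp}
V_I(p')\subseteq V_I(p)\iff h_{p'}\le h_p,\qquad V_{II}(q')\subseteq V_{II}(q)\iff \uh_{q'}\ge\uh_q.
\end{equation}
If all components of $\alpha$ are positive, then
\begin{equation}\label{EqPareto}
y\in v_I(p),\ \alpha^Ty=h_p(\alpha)\ \Longrightarrow\ y\in\Max v_I(p),
\end{equation}
and the same holds with $v_{II}(q)$, $\uh_q$ and $\Min$.

\begin{proposition}\label{PropNec}
For every game, $\MIN$ and $\E(G)$ are semialgebraic. If $\E(G)$ is finite, then it consists of exactly one point.
\end{proposition}

{\sc Proof.} Both sets are defined by first-order formulas over $\R$, so they are semialgebraic.

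Let $\alpha\in\Delta_K$ have positive components. Let $P_\alpha$ be the set of minimal strategies which minimize $p\mapsto h_p(\alpha)$ over $P$, and let $Q_\alpha$ be the set of maximal strategies which maximize $q\mapsto\uh_q(\alpha)$ over $Q$. Both are nonempty by the domination property. By the minimax theorem, $(p,q)\in\MIN\times\MAX$ lies in $P_\alpha\times Q_\alpha$ if, and only if, $h_p(\alpha)=\uh_q(\alpha)$. Both numbers then equal $\alpha^Tv(p,q)$, so $P_\alpha\times Q_\alpha\subseteq\E(G)$ by \eqref{EqPareto}. This is the existence argument of \cite[Theorem 2.14]{HL}.

Now let $\E(G)$ be finite, so that $P_\alpha$ is finite. Take $p^0,p^1\in P_\alpha$. For each $t\in(0,1)$, the domination property applied to $(1-t)p^0+tp^1$ gives $\hat p\in P_\alpha$ with
\[
h_{\hat p}\le(1-t)h_{p^0}+th_{p^1}.
\]
The same $\hat p$ occurs for arbitrarily small $t$. Thus $h_{\hat p}\le h_{p^0}$, and equality holds since $p^0$ is minimal. The displayed inequality now gives $h_{p^0}\le h_{p^1}$, and equality holds since $p^1$ is minimal. Every $p$ between $p^0$ and $p^1$ therefore satisfies $h_p\le h_{p^0}$, hence $h_p=h_{p^0}$ and $p\in P_\alpha$. Finiteness forces $p^0=p^1$. Likewise, $Q_\alpha$ is a singleton.

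The map which sends $\alpha$ to the only point of $P_\alpha\times Q_\alpha$ has finite range. The preimage of a value $(p,q)$ is given by $h_p(\alpha)=\uh_q(\alpha)$, so it is relatively closed. Since the set of positive $\alpha\in\Delta_K$ is connected, the map has a constant value $(\bar p,\bar q)$. By continuity, $h_{\bar p}\le h_p$ for all $p\in P$. Hence every minimal $p$ has $h_p=h_{\bar p}$ and lies in $P_\alpha=\{\bar p\}$. In the same way $\MAX=\{\bar q\}$. \pend

The constructions use $K=2$. They cover every $K\ge2$, because appending zero components to all entries changes none of the solution sets.

The following convention will be in force. A compact interval $J$ is fixed, and $y\in\R^2$ is identified with the affine function of $\tau\in J$ which takes the values $y_1,y_2$ at the endpoints. The componentwise order becomes the pointwise order. Points $\tau\in J$ correspond to weights $\alpha\in\Delta_2$, and interior points to positive weights. A game is specified by listing its columns $v(p,e^j)$ as affine functions of $\tau$ which depend linearly on $p$. Their pointwise maximum is $h_p$.

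\section{Which sets of minimal strategies occur}\label{SecMin}

First, semialgebraic conditions are put into a form which suits the set relation.

\begin{definition}
A system $\Sigma$ with parameter $\rho\in\R^D_+$ consists of variables $z\in\R^L_+$, a set $R\subseteq\{1,\dots,L\}$ and finitely many inequalities
\begin{equation}\label{EqSys}
b^Tz+\rho_i\,c^Tz\le0,
\end{equation}
each given by vectors $b,c\in\R^L$ and an index $i$. Set $r(z)=\sum_{l\in R}z_l$. The system accepts $\rho$ if it has a solution $z\in\R^L_+$ with $r(z)>0$. It is called full if $R=\{1,\dots,L\}$.
\end{definition}

The next lemma uses the familiar device of building monomials one multiplication at a time (compare \cite[Section 3]{Mat}).

\begin{lemma}\label{LemSys}
Let
\[
T=\bigcup_\sigma\{\rho\in\R^D_+\mid \pi(\rho)\ge0\ (\pi\in A_\sigma),\ \ \pi(\rho)>0\ (\pi\in B_\sigma)\}
\]
with finitely many finite sets $A_\sigma,B_\sigma$ of polynomials of degree at most $\nu$. Then there is a system which accepts exactly the points of $T$. It is full if all $B_\sigma$ are empty. For integer polynomials it has integer data, and for fixed $\nu$ it can then be computed in polynomial time.
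\end{lemma}

{\sc Proof.} A block is a family $w$ of nonnegative variables $w_\gamma$, one for each monomial $\rho^\gamma$ of degree at most $\nu$, subject to $w_{\gamma+e^i}=\rho_iw_\gamma$ for $|\gamma|<\nu$ and all $i$. Each equation is a pair of inequalities \eqref{EqSys}. Together they say that $w_\gamma=\rho^\gamma w_0$. For $\pi=\sum_\gamma\pi_\gamma\rho^\gamma$, the linear form $\pi[w]=\sum_\gamma\pi_\gamma w_\gamma$ thus equals $w_0\pi(\rho)$.

Take a block $w^\sigma$ for each $\sigma$ and a block $w^{\sigma,\pi}$ for each $\pi\in B_\sigma$. Impose
\[
\pi[w^\sigma]\ge0\quad(\pi\in A_\sigma),\qquad \pi[w^{\sigma,\pi}]\ge w^\sigma_0\quad(\pi\in B_\sigma),
\]
and let $R$ comprise the variables of the blocks $w^\sigma$. A solution with $r(z)>0$ has $w^\sigma_0>0$ for some $\sigma$, and then $\rho$ lies in the $\sigma$-th set. Conversely, if $\rho$ lies in this set, choose $w^\sigma_0=1$ and $w^{\sigma,\pi}_0=1/\pi(\rho)$ for $\pi\in B_\sigma$, and let all other blocks vanish. \pend

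The inequalities will be enforced by columns of the following kind.

\begin{lemma}\label{LemTest}
Let $H\colon J\to\R$, and let $f,f'\le H$ be affine functions with $f(\tau^*)=f'(\tau^*)=H(\tau^*)$ whose slopes differ by $\omega>0$. Let $\varphi$ be affine with slope in $[-\omega/2,\omega/2]$. Then
\[
\tfrac12(f+f')+\varphi\le H\quad\iff\quad\varphi(\tau^*)\le0.
\]
\end{lemma}

{\sc Proof.} Evaluation at $\tau^*$ gives one implication. The other follows from $\max\{f,f'\}=\frac12(f+f')+\frac\omega2|\tau-\tau^*|$. \pend

Let $\Sigma$ be a system with $d\ge1$ parameters. From now on, the inequalities are scaled so that all entries of $b$ and $c$ lie in $[-\frac14,\frac14]$. We define a game $G_\Sigma$. Its rows are the pairs $(i,l)$ with $1\le i\le d$ and $0\le l\le L$. For a strategy $p$ put
\[
x_i=\sum_{l=0}^Lp_{il},\qquad z_l=\sum_{i=1}^dp_{il}\quad(l\ge1),\qquad s=\sum_{i=1}^dx_i,\qquad \zeta=\sum_{l=1}^Lz_l\le s.
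\]
Primes will mark the same quantities for a strategy $p'$. Here $s=1$, but $s$ is kept in the formulas because further rows are added in Section \ref{SecEq}. The face $F=\{p\in P\mid\zeta=0\}$ is identified with $\Delta_d$ by means of $x$.

Let $N=2d+1$ and $J=[0,4N]$. The \emph{frame columns} are
\begin{equation}\label{EqFrame}
f_k(\tau)=sk(\tau-2k)-\xi_k,\qquad k=0,\dots,N,
\end{equation}
where $\xi_{2i-1}=x_i$ for $i=1,\dots,d$, $\xi_{2d}=r(z)$, and $\xi_k=0$ otherwise. Let $H_p=\max_kf_k$. Since $0\le\xi_k\le s$ and
\[
f_k-f_{k-1}=s(\tau-4k+2)-\xi_k+\xi_{k-1},
\]
one has
\begin{equation}\label{EqOrder}
f_k\le f_{k-1}\ \text{ for }\tau\le4k-3,\qquad f_k\ge f_{k-1}\ \text{ for }\tau\ge4k-1.
\end{equation}
Consequently,
\begin{equation}\label{EqEnv}
H_p(4k)=f_k(4k),\qquad H_p=\max\{f_{k-1},f_k\}\ \text{ on }[4k-3,4k-1].
\end{equation}
Note that $f_k(4k)=2k^2s-\xi_k$.

The remaining columns are the \emph{test columns}, one for each inequality \eqref{EqSys}:
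\begin{equation}\label{EqTest}
\tfrac12(f_{2i-2}+f_{2i-1})+\varphi,\qquad\varphi(\tau)=b^Tz+(\tau-8i+6)\,c^Tz.
\end{equation}
For $s>0$, the functions $f_{2i-2}$, $f_{2i-1}$ and $H_p$ agree at $\tau^*=8i-6+x_i/s$. The slopes of the first two differ by $s$, and $|c^Tz|\le s/4$. So Lemma \ref{LemTest} applies, with
\begin{equation}\label{EqValue}
\varphi(\tau^*)=b^Tz+\frac{x_i}{s}\,c^Tz.
\end{equation}
In particular, $h_p\ge H_p$ in the game $G_\Sigma$, with equality exactly if $z$ solves $\Sigma$ for $\rho=x$.

\begin{proposition}\label{PropBasic}
The game $G_\Sigma$ has the following properties.

(i) A strategy $p\in F$ is minimal if, and only if, $\Sigma$ does not accept $x$.

(ii) If $\Sigma$ is full, $p\in P$ is minimal and $\Sigma$ accepts $x$, then $p_{i0}=0$ for all $i$ and $h_p(8d)=8d^2-1$.
\end{proposition}

{\sc Proof.} Let $p\in P$ and assume that $\Sigma$ accepts $x$. Choose a solution $z'$ with $r(z')>0$, scaled so that its components sum to $1$. Set $p'_{il}=x_iz'_l$ for $l\ge1$ and $p'_{i0}=0$. Then $x'=x$ and $h_{p'}=H_{p'}$. If $p\in F$ or if $\Sigma$ is full, then $r(z')\ge r(z)$, so
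\[
h_{p'}=H_{p'}\le H_p\le h_p,\qquad H_{p'}(8d)=8d^2-r(z'),\qquad H_p(8d)=8d^2-r(z).
\]
If $p\in F$, then $r(z)=0$, and $p$ is not minimal. In the situation of (ii), minimality gives $h_{p'}=h_p$. Hence $\zeta=r(z)=r(z')=1$, which proves (ii).

Now let $p\in F$ and assume that $\Sigma$ does not accept $x$. Since $z=0$, we have $h_p=H_p$. Let $p'\in P$ satisfy $h_{p'}\le h_p$. Evaluating the frame column $k=2i-1$ at $4k$ yields $x'_i\ge x_i$ for all $i$, hence $x'=x$. So $p$ and $p'$ have the same frame columns, except possibly for $k=2d$, an index which does not occur in \eqref{EqTest}. The test columns of $p'$ lie below $H_p$. By Lemma \ref{LemTest} and \eqref{EqValue}, $z'$ solves $\Sigma$ for $\rho=x$. Therefore $r(z')=0$ and $h_{p'}=H_{p'}=H_p=h_p$. Thus $p$ is minimal by \eqref{EqSupp}. \pend

\begin{theorem}\label{ThmMin}
Let $K\ge2$ and $S\subseteq\Delta_d$. The following are equivalent.

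(i) $S$ is semialgebraic.

(ii) There is a game with payoffs in $\R^K$ such that $S=\{x\in\Delta_d\mid(x,0,\dots,0)\in\MIN\}$.

\noindent If $S$ is defined by integer polynomials, then the payoffs can be chosen integral.
\end{theorem}

{\sc Proof.} Proposition \ref{PropNec} shows that (ii) implies (i). For the converse, apply Lemma \ref{LemSys} to $T=\Delta_d\setminus S$ and use Proposition \ref{PropBasic} (i). Integer polynomials lead to rational payoffs, which can be multiplied by a common denominator. \pend

\begin{example}
Let $d=2$. The full system $z_2\le\rho_1z_1$, $z_1\le2\rho_1z_2$ accepts $\rho$ exactly if $2\rho_1^2\ge1$. It yields a rational $6\times8$ game in which a mixture $(x_1,x_2)$ of the rows $(1,0)$ and $(2,0)$ is minimal if, and only if, $x_1<1/\sqrt2$.
\end{example}

\section{Which sets of equilibria occur}\label{SecEq}

Theorem \ref{ThmMin} leaves the minimal strategies outside $F$ uncontrolled. The equilibrium condition will now be used to remove all of them. Room must be left for the equilibria which Proposition \ref{PropNec} forces, and one segment turns out to be enough.

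For $d\ge1$, write the points of $\Delta_{d+2}$ as $(x,t_+,t_-)$ with $x\in\R^d_+$. Let $\Gamma$ be the edge of $\Delta_{d+2}$ on which $x=0$.

\begin{theorem}\label{ThmEq}
Let $S$ be semialgebraic with $\Gamma\subseteq S\subseteq\Delta_{d+2}$. Then there are a game $G$ with payoffs in $\R^2$, a face of $P$ identified with $\Delta_{d+2}$, and a pure strategy $q^*$ of player II such that
\[
\E(G)=S\times\{q^*\}.
\]
The strong set Shapley equilibria are the points of $\Gamma\times\{q^*\}$. If $S$ is defined by integer polynomials, then the payoffs can be chosen integral.
\end{theorem}

{\sc Proof.} By Lemma \ref{LemSys}, applied to $\{\rho\in\R^{d+2}_+\setminus\{0\}\mid\rho/\|\rho\|_1\notin S\}$, there is a system $\Sigma$ with parameters $\rho_1,\dots,\rho_d,\rho_+,\rho_-$ such that
\begin{equation}\label{EqAcc}
\Sigma\text{ accepts }\tfrac1s(x,t_+,t_-)\quad\iff\quad(x,t_+,t_-)\notin S
\end{equation}
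for all points of $\Delta_{d+2}$ with $s=\sum_ix_i>0$. Any system with this property will do. Its inequalities are scaled as before.

\emph{The game.} The rows are the pairs $(i,l)$ of Section \ref{SecMin} and three rows $+$, $-$, $*$ with probabilities $t_+,t_-,t_*$. Thus $s+t_++t_-+t_*=1$. The face $F'=\{p\in P\mid\zeta=t_*=0\}$ is identified with $\Delta_{d+2}$. Let $N=2d+1$, $M=10N^2$, $J=[-4,4N+4]$ and
\[
\theta_-=-1-\tau,\qquad\theta_+=\tau-4N-1,\qquad\kappa_\pm=s\theta_\pm+Mt_\pm(\theta_\pm-1).
\]
The frame \eqref{EqFrame} is extended by
\[
f_{-1}=f_0+\kappa_-,\qquad f_{N+1}=f_N+\kappa_+,
\]
and $H_p$ now denotes the maximum of $f_{-1},\dots,f_{N+1}$. One has $\kappa_\pm\le0$ for $\theta_\pm\le0$ and $\kappa_\pm\ge0$ for $\theta_\pm\ge1$. So \eqref{EqOrder} and \eqref{EqEnv} hold for the extended frame.

An inequality \eqref{EqSys} with index $i\in\{1,\dots,d\}$ has the test function \eqref{EqTest}. For the indices $-$ and $+$, the test functions are
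\[
\tfrac12(f_{-1}+f_0)+\varphi_-\quad\text{and}\quad\tfrac12(f_N+f_{N+1})+\varphi_+,\qquad
\varphi_\pm=(1-\theta_\pm)\,b^Tz+\frac{\theta_\pm}{M}\,c^Tz.
\]
For $s>0$, the slopes of the two frame functions differ by $s+Mt_\pm$, and the slope of $\varphi_\pm$ is at most $s/2$ in absolute value. The frame functions meet where $\theta_\pm=Mt_\pm/(s+Mt_\pm)$, and there
\[
\varphi_\pm=\frac{s}{s+Mt_\pm}\Big(b^Tz+\frac{t_\pm}{s}\,c^Tz\Big).
\]
Together with \eqref{EqValue}, this shows that Lemma \ref{LemTest} applies to every test function and that its condition $\varphi(\tau^*)\le0$ is the corresponding inequality of $\Sigma$ for $\rho=\frac1s(x,t_+,t_-)$.

Finally, set
\[
y_p(\tau)=(t_+-t_--t_*)(\tau-4N)+Mt_*(4N+4-\tau).
\]
The game has one column $y_p-t_*+u$ for each frame function and each test function $u$. It has one more column, the pure strategy $q^*$, with
\[
v(p,q^*)=y_p+\zeta(\tau-3).
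\]
All columns are linear in $p$, and they are rational if $\Sigma$ is, so that they can then be scaled to be integral. The entries of the last column are as follows.
\[
\begin{array}{c|c|c|c|c}
+&-&(i,0)&(i,l),\ l\ge1&*\\ \hline
\tau-4N&4N-\tau&0&\tau-3&4N-\tau+M(4N+4-\tau)
\end{array}
\]
Since $f_0=0$ and $f_1=s(\tau-2)-x_1\ge s(\tau-3)$, one has
\begin{equation}\label{EqSlide}
\eta(\tau-3)\le\max\{f_0,f_1\}\le H_p\qquad\text{for }0\le\eta\le s.
\end{equation}
For $p\in F'$ the test functions are averages of frame functions, hence $h_p=y_p+H_p$.

\emph{Step 1: $\MAX=\{q^*\}$.} The table gives $\uh_{q^*}(\tau)=-|\tau-4N|$. If $p$ is the row $+$, then all frame functions vanish except $f_{N+1}$, which is negative for $\tau\le4N$. So all entries of this row are at most $\tau-4N$ for $\tau\le4N$. In the same way, all entries of the row $-$ are at most $4N-\tau$ for $\tau\ge4N$. Thus $\uh_q\le\uh_{q^*}$ for all $q$. At $\tau=4N+4$, the row $*$ has the value $-4$ in the column $q^*$ and $-5$ in every other column. Hence $\uh_q(4N+4)<-4=\uh_{q^*}(4N+4)$ for $q\ne q^*$. The claim follows from \eqref{EqSupp}.

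\emph{Step 2: $(p,q^*)$ is a Shapley equilibrium if, and only if, $p\in F'$.} If $p\notin F'$, move the probability of the rows $(i,l)$ with $l\ge1$ to the row $+$, and that of the row $*$ to the row $-$. By the table, the new payoff against $q^*$ is less than or equal to $v(p,q^*)$ and different from it. So $v(p,q^*)\notin\Min v_{II}(q^*)$. If $p\in F'$, then $v(p,q^*)=y_p$ and
\[
y_p(4N)=0=\uh_{q^*}(4N),\qquad y_p(0)=h_p(0),
\]
because $H_p(0)=f_0(0)=0$. Both $0$ and $4N$ are interior points of $J$, so \eqref{EqPareto} and its counterpart apply.

\emph{Step 3: If $p\in F'$ and $h_{p'}\le h_p$, then $t'_*=0$, $t'_\pm=t_\pm$ and $x'=x$.} Consider the linear forms $\lambda_k(p)=(y_p-t_*+f_k)(4k)$ for $k=-1,\dots,N+1$. By \eqref{EqEnv},
\[
\lambda_k(p')\le h_{p'}(4k)\le h_p(4k)=\lambda_k(p).
\]
Three of these forms are
\begin{align*}
\lambda_N&=(4M-1)t_*+2N^2s,\\
\lambda_{-1}&=2Mt_-+3s+(4N+4)(t_--t_+)+\big(4N+3+M(4N+8)\big)t_*,\\
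\lambda_{N+1}&=2Mt_++(2N^2+4N+3)s+4(t_+-t_-)-5t_*.
\end{align*}
Let $\delta_s,\delta_+,\delta_-,\delta_*$ be the increments of $s,t_+,t_-,t_*$ from $p$ to $p'$, and let $\mu$ be their largest absolute value. Since $\delta_*\ge0$, the three inequalities give
\begin{gather*}
\delta_s\le0,\qquad(4M-1)\delta_*\le2N^2\mu,\\
2M\delta_-\le(8N+11)\mu,\qquad2M\delta_+\le(2N^2+4N+16)\mu.
\end{gather*}
As $N\ge3$, each of the four increments is at most $3N^2\mu/M=0.3\,\mu$. They sum to zero, so each is at least $-0.9\,\mu$. Hence $\mu=0$. Now $\lambda_{2i-1}(p')\le\lambda_{2i-1}(p)$ reads $x'_i\ge x_i$, and $s'=s$ gives $x'=x$.

\emph{Step 4: $\MIN\cap F'=S$.} Let $p\in F'$. If $s=0$, then $p\in\Gamma\subseteq S$. By Step 3, $h_{p'}\le h_p$ then implies $p'=p$, so $p$ is minimal.

Let $s>0$ and $\rho=\frac1s(x,t_+,t_-)$. By Step 3, only strategies $p'$ with $t'_*=0$, $t'_\pm=t_\pm$ and $x'=x$ have to be compared with $p$. They satisfy $y_{p'}=y_p$, and their frame differs from that of $p$ only in that $f_{2d}$ is lowered by $r(z')$. If $h_{p'}\le h_p$, then the test functions of $p'$ lie below $H_p$, so $z'$ solves $\Sigma$ by Lemma \ref{LemTest}. Conversely, if $z'$ solves $\Sigma$, then Lemma \ref{LemTest} and \eqref{EqSlide} give
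\[
h_{p'}=y_p+H_{p'}\le y_p+H_p=h_p.
\]
By \eqref{EqEnv} for $k=2d$, equality holds exactly if $r(z')=0$. Every nonzero solution $z'$, scaled to have sum $s$, comes from such a strategy, namely the one with $p'_{il}=x_iz'_l/s$ for $l\ge1$ and $p'_{i0}=0$. Hence $p$ fails to be minimal exactly if $\Sigma$ accepts $\rho$. By \eqref{EqAcc}, this means $p\notin S$.

Steps 1, 2 and 4 prove $\E(G)=S\times\{q^*\}$.

\emph{Step 5: For $p\in F'$, the equilibrium $(p,q^*)$ is strong if, and only if, $s=0$.} Let $s=0$. Then $h_p(4N)=0=\uh_{q^*}(4N)$. For $y\in V_I(p)\cap V_{II}(q^*)$ choose $y'\in v_{II}(q^*)$ and $y''\in v_I(p)$ with $y'\le y\le y''$. All three functions vanish at the interior point $4N$, so they coincide. By \eqref{EqPareto} and its counterpart, $y\in\Max v_I(p)\cap\Min v_{II}(q^*)$.

Let $s>0$. By \eqref{EqSlide}, $y=y_p+s(\tau-3)$ belongs to $V_I(p)$. It is strictly greater than $y_p+s(\tau-4N)$, which is the payoff against $q^*$ after the probability $s$ has been moved to the row $+$. So $y$ belongs to $V_{II}(q^*)$, but not to $\Min v_{II}(q^*)$. \pend

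The necessary conditions of Proposition \ref{PropNec} can now be shown to be the only topological ones.

\begin{theorem}\label{ThmClass}
Let $K\ge2$. A topological space is homeomorphic to the set of set Shapley equilibria of a zero-sum matrix game with payoffs in $\R^K$ if, and only if, it is a single point or homeomorphic to an infinite semialgebraic set.
\end{theorem}

{\sc Proof.} Necessity is Proposition \ref{PropNec}. A single point is obtained from a $1\times1$ game.

Let $X$ be an infinite semialgebraic set. After applying $y\mapsto y/(1+\|y\|)$, it may be assumed bounded. By the triangulation theorem for the closure of $X$ (see the appendix), $X$ is homeomorphic to a union $X'$ of open simplices of a finite simplicial complex. One of these has positive dimension since $X$ is infinite. After two barycentric subdivisions, $X'$ is still a union of open simplices, and it contains a closed edge of the subdivided complex. Send the vertices to distinct unit vectors, with the endpoints of this edge last, and extend affinely on each simplex. This maps $X'$ homeomorphically onto a union $S$ of open faces of some $\Delta_{d+2}$ with $d\ge1$ and $\Gamma\subseteq S$. Theorem \ref{ThmEq} applies to $S$. \pend

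\begin{remark}\label{RemDisj}
For any semialgebraic $S_0\subseteq\Delta_d$ one may take $S=\Gamma\cup(S_0\times\{(0,0)\})$. The set Shapley equilibria which are not strong then form an affine copy of $S_0$ at a positive distance from the strong ones. For instance, every algebraic number in $[0,1]$ occurs as a probability in an isolated set Shapley equilibrium of an integer game. In all these games, the Shapley equilibria which involve $q^*$ form a simplex by Step 2. The shape of $\E(G)$ is thus produced by the minimality requirement.
\end{remark}

\section{How hard it is to compute optimal strategies}\label{SecAlg}

One of the simplest questions about the optimal strategies is whether a given row is ever needed. For $K=1$ it is answered by linear programming.

\begin{theorem}\label{ThmER}
For games with integer payoffs in $\R^2$, the following problems are $\exists\R$-complete.

(a) Does some minimal strategy play a given row with positive probability?

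(b) Is there a set Shapley equilibrium which is not strong?

\noindent Problem (a) remains $\exists\R$-hard under the promise that the row is either used by no minimal strategy or has probability greater than $0.99$ in some minimal strategy. It is also $\exists\R$-hard to decide whether $\E(G)$ is disconnected.
\end{theorem}

{\sc Proof.} \emph{Hardness.} Consider finitely many strict inequalities $\pi_j(y)>0$ in $y\in\R^\ell$ with integer polynomials of degree at most $\nu$. For a suitable fixed $\nu$, their solvability is $\exists\R$-hard (see the appendix). Let $d=2\ell+2$ and write $x=(x_1,x_2,x^+,x^-)$ with $x^\pm\in\R^\ell$. Let $S_0\subseteq\Delta_d$ be defined by the polynomial inequalities
\[
100x_1>99,\qquad x_2>0,\qquad x_2^\nu\,\pi_j\Big(\frac{x^+-x^-}{x_2}\Big)>0\quad\text{for all }j.
\]
A point of $S_0$ gives a solution $y$. Conversely, a solution $y$ gives a point of $S_0$: take $x_2>0$ small and let $x^\pm$ be $x_2$ times the positive and the negative part of $y$. Let $T_0\subseteq\R^d_+$ be the set on which at least one of the displayed inequalities fails. Lemma \ref{LemSys} provides, in polynomial time, a full system $\Sigma$ which accepts exactly $T_0$.

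Consider the row $(1,0)$ of $G_\Sigma$. By Proposition \ref{PropBasic} (i), each $x\in S_0$ is a minimal strategy, and it gives this row a probability greater than $0.99$. If $S_0=\emptyset$, then $\Sigma$ accepts all of $\Delta_d$, and no minimal strategy uses the row by Proposition \ref{PropBasic} (ii). This settles (a), including the promise.

For (b), take a system which accepts exactly those $\rho\in\R^{d+2}_+$ with $(\rho_1,\dots,\rho_d)\in T_0$ or $\rho_++\rho_->0$. It satisfies \eqref{EqAcc} for the set $S$ of Remark \ref{RemDisj}. The game of Theorem \ref{ThmEq} is obtained from it in polynomial time. It has a set Shapley equilibrium which is not strong exactly if $S_0\ne\emptyset$, and exactly in this case $\E(G)$ is disconnected.

\emph{Membership.} It suffices to give real certificates which can be checked in polynomial time on a real RAM (see the appendix). For minimality we use a variant of the test in \cite[Theorem 4.3]{HL}. Given $p$, cut $J=[0,1]$ at all points at which two different column functions meet. Let $\Theta$ consist of the endpoints and midpoints of the resulting $O(n^2)$ intervals. On each interval, $h_p$ is affine and $h_{p'}$ is convex. So $h_{p'}\le h_p$ holds if it holds on $\Theta$, and in this case $h_{p'}=h_p$ holds if it holds on $\Theta$. Hence $p$ is minimal if, and only if, the linear program
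\[
\min\sum_{\tau\in\Theta}w_\tau\quad\text{subject to}\quad p'\in P,\quad v(p',e^j)(\tau)\le w_\tau\le h_p(\tau)\quad(\tau\in\Theta,\ 1\le j\le n)
\]
has the optimal value $\sum_{\tau\in\Theta}h_p(\tau)$. A feasible point of the dual program with this value certifies minimality. Together with $p$, it is a certificate for (a).

Maximality of $q$ is certified in the same way. The condition $v(p,q)\in\Max v_I(p)$ says that $q$ maximizes the sum of the components of $v(p,q')$ subject to $q'\in Q$ and $v(p,q')\ge v(p,q)$. So it has a dual certificate as well, and the same goes for $v(p,q)\in\Min v_{II}(q)$. Finally, $(p,q)$ fails to be strong exactly if there are $p',q'$ with $v(p',q)\le v(p,q')$ and $v(p',q)\ne v(p,q')$. Indeed, such a point $v(p',q)$ lies in $V_I(p)\cap V_{II}(q)$ and not in $\Max v_I(p)$. If there are no such $p',q'$, then each $y\in V_I(p)\cap V_{II}(q)$ equals every point of $v_I(p)$ above it and every point of $v_{II}(q)$ below it, so $(p,q)$ is strong. This gives certificates for (b). \pend

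In particular, neither problem lies in NP unless ${\rm NP}=\exists\R$. The next bound needs no complexity assumption. The algorithm of \cite[Sections 4 and 5]{HL} with stepsize $t$ returns the minimal strategies whose components are integer multiples of $t$.

\begin{theorem}\label{ThmGrid}
For each $d\ge3$ there are a game with $O(d^4)$ rows, $O(d^3)$ columns and integer payoffs in $\R^2$ of size $O(d^2)$, and a row of this game, with the following properties.

(i) Some minimal strategy plays the row with probability greater than $0.99$.

(ii) If $t\ge100^{-2^{d-2}}$, then no minimal strategy whose components are integer multiples of $t$ uses the row.
\end{theorem}

{\sc Proof.} We use repeated squaring, as is customary for such bounds (compare \cite{Mat}). Let $S_0\subseteq\Delta_d$ be given by the $d$ inequalities
\[
100x_1>99,\qquad x_d>0,\qquad x_i^2>x_{i+1}\quad(i=2,\dots,d-1).
\]
It contains the point with $x_2=10^{-3}$ and $x_{i+1}=x_i^2/2$ for $i\ge2$. Each of its points satisfies $x_2<1/100$ and hence $0<x_d<100^{-2^{d-2}}$.

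Let $\Sigma$ be the full system of Lemma \ref{LemSys} which accepts the points at which one of these inequalities fails. It has $d$ blocks, each with $O(d^2)$ variables and inequalities. Division by $400$ provides the required scaling. Then $400\,G_\Sigma$ has integer payoffs and the stated size.

Consider the row $(1,0)$. Claim (i) follows from Proposition \ref{PropBasic} (i). If the components of $p$ are integer multiples of $t$, then so is $x_d$. For $t$ as in (ii), this excludes $x\in S_0$. So $\Sigma$ accepts $x$, and Proposition \ref{PropBasic} (ii) gives $p_{10}=0$ whenever $p$ is minimal. \pend

\begin{remark}
The omission is visible in the payoff sets too. In $G_\Sigma$, the strategies in $S_0\subseteq F$ have $h_p(8d)=8d^2$, whereas all minimal strategies on the grids in (ii) have $h_p(8d)=8d^2-1$. So there is an optimal set $V_I(p)$ whose Hausdorff distance, in the maximum norm, from every set found is at least $1$, while the payoffs are of size $O(d^2)$. The bound concerns the approximation of exactly optimal strategies and payoff sets. It does not apply to the weaker aim of dominating every strategy up to a small additive error.
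\end{remark}

\section{Conclusions and perspectives}

For $K\ge2$, the existence theorem for set Shapley equilibria can be supplemented by two facts: the equilibrium set is semialgebraic, and it is a singleton if it is finite. Theorem \ref{ThmClass} shows that every topological property shared by all equilibrium sets follows from these. Although a single strategy is tested for minimality by linear programming, elementary questions about all minimal strategies are as hard as solving polynomial inequalities over the reals, already for $K=2$.

Two questions are left open. The test columns lie exactly on edges of the payoff polygon, so the constructions do not tell which equilibrium sets persist under small perturbations of the payoffs. Moreover, the strong set Shapley equilibria form a segment in all games of Section \ref{SecEq}, and we have not determined which spaces they can form in general.

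\section*{Appendix}

A subset of $\R^D$ is semialgebraic if it is a finite union of sets given by finitely many weak or strict polynomial inequalities. This class is closed under complements. By the Tarski--Seidenberg theorem, it contains every set defined by a first-order formula over the ordered field $\R$ with real parameters \cite[Section 2.2]{BCR}.

The triangulation theorem \cite[Theorem 9.2.1]{BCR} is used in the following form. If $Y$ is compact and semialgebraic and $X\subseteq Y$ is semialgebraic, then there is a homeomorphism from a finite simplicial complex onto $Y$ under which $X$ is the image of a union of open simplices.

The class $\exists\R$ consists of the decision problems which admit a polynomial-time many-one reduction to the truth of existential first-order sentences over $\R$ with integer coefficients. It contains NP. Two facts about it are needed.

First, the solvability of a finite system of strict polynomial inequalities with integer coefficients is $\exists\R$-complete \cite{SS}. This remains true if the degrees are bounded by a suitable absolute constant, since the reductions in \cite[Propositions 3.2 and 3.5]{Mat} produce only polynomials of bounded degree.

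Secondly, a problem belongs to $\exists\R$ if, and only if, its yes-instances are exactly those which have a certificate of polynomially many real numbers and integers that is accepted by a fixed polynomial-time algorithm on a real RAM \cite[Theorem 2]{EHM}.

\end{document}
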